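\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The graphs on which the Fused Lasso can be concavified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fused Lasso on a graph penalizes the differences of regression coefficients along the edges, and its pattern is the vector of signs of these differences. Hejn\'y, Wallin, Bogdan and Kos showed that on a path, with identity covariance, strictly concave edge weights make every pattern recoverable. We determine how far this remedy reaches. The dimension is fixed, the penalty grows like $\sqrt n$, and the weights do not depend on the data.

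For diagonal covariance we show that all patterns are recovered if and only if one explicit strict inequality holds at each edge. The non-strict inequalities characterize the weights for which the denoising path never splits a cluster. For identity covariance we then list all connected graphs that admit weights of either kind. Recovery of all patterns is possible exactly on paths, paths with a triangle at one end, complete graphs with a path of at most three edges removed, and three exceptional graphs on five vertices.

Finally, we find an obstruction that no covariance removes. On the $N\times N$ grid, for every positive definite covariance and every polyhedral penalty with the Fused Lasso patterns, some signal has limiting recovery probability at most $(8+o(1))/N^2$ for all values of the tuning parameter.
\end{abstract}

\section{Introduction}

Let $y=X\beta^0+\varepsilon$, where the rows of $X\in\R^{n\times p}$ are i.i.d.\ and centered with positive definite covariance $C$. The entries of $\varepsilon$ are i.i.d., centered with variance $\sigma^2>0$, and independent of $X$. Suppose that the $p\ge2$ regressors are the vertices of a connected simple graph $G$ with edge set $E$. The weighted Fused Lasso \cite{TSRZK,TT} is the estimator
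\begin{equation}\label{estimator}
\hat\beta_n=\underset{\beta\in\R^p}{\operatorname{argmin}}\ \frac12\Vert y-X\beta\Vert_2^2+\sqrt n\,\lambda f(\beta),
\end{equation}
where $\lambda>0$ and $f$ is the penalty
\[
f_a(\beta)=\sum_{ij\in E}a_{ij}\,|\beta_i-\beta_j| .
\]
The weights $a_{ij}$ are deterministic and positive on $E$, and we put $a_{ij}=0$ for $ij\notin E$. The \textit{pattern} of $\beta$ is $I(\beta)=(\sgn(\beta_i-\beta_j))_{ij\in E}$. An edge $ij$ is \textit{fused} if $\beta_i=\beta_j$, and the connected components formed by the fused edges are the \textit{clusters}. With $p$ fixed, we write
\[
\pi_\lambda(\beta^0)=\lim_{n\to\infty}\PP[I(\hat\beta_n)=I(\beta^0)].
\]

\begin{definition}
The penalty $f$ \textit{recovers all its patterns} if $\pi_\lambda(\beta^0)\to1$ as $\lambda\to\infty$ for every $\beta^0\in\R^p$.
\end{definition}

With equal weights this property already fails on a path, where staircase signals are not recovered \cite{RW,QJ}. Failures of the unweighted penalty on other graphs, including the grid, are described in \cite{Bach,SRS}. Hejn\'y, Wallin, Bogdan and Kos \cite[Proposition 4.4]{HWBK} found that on a path the fault lies in the weights. For $C=\Id$, all clusters are recovered exactly when the sequence $(0,a_{12},\dots,a_{p-1,p},0)$ is strictly concave. They call this \textit{concavification}. It repairs the estimator without a second step and without changing its patterns. Since the Fused Lasso is also used on images, trees and networks, one would like to know what concavity means on a graph, and which graphs allow it.

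We answer both questions. For $C=\Id$, the right notion of concavity is
\begin{equation}\label{intro criterion}
\sum_{j\ne u,w}|a_{uj}-a_{wj}|<2a_{uw}\qquad\text{for every edge }uw .
\end{equation}
Theorem~\ref{criterion}, which covers every diagonal $C$, shows that these $|E|$ inequalities are equivalent to the irrepresentability condition at all of the exponentially many patterns. Theorem~\ref{strict classification} lists the graphs on which (\ref{intro criterion}) has a solution. Apart from two graphs on five vertices, each of them has at most $p$ edges or at least $\binom p2-3$ edges. In particular, concavification is impossible on every cycle of length at least four and on every tree other than a path.

The same method decides when the solution path of the Fused Lasso denoiser is a hierarchical clustering, in the sense that clusters only merge as $\lambda$ grows. This is known for equal weights on a path \cite{FHHT} and on a complete graph \cite{HJBV}. Sufficient conditions appear in \cite{TT,Bach} and, also for data-dependent weights, in \cite{CGR}. The closest of them is Bach's \cite{Bach}, which applies to submodular penalties and ranges over exponentially many subsets. On general graphs, path algorithms have to search for splits \cite{Hoefling}. We show that no split occurs for any data if and only if the non-strict form of (\ref{intro criterion}) holds. Theorem~\ref{weak classification} lists the graphs that admit such weights.

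One might still hope to succeed on other graphs with correlated regressors, or with another penalty that has the same patterns. Theorem~\ref{any design} excludes this for all covariances and all polyhedral penalties, as soon as $G$ contains a certain graph on $11$ vertices as an induced minor. It applies to every grid of size at least $5\times5$. The finite verifications behind the classification are collected in the Appendix.

\section{The limiting recovery probability}

We use the class of penalties of \cite{HWBK}. Thus $f=h+g$, where $g$ is convex and continuously differentiable and $h$ is \textit{polyhedral}, meaning a maximum of finitely many linear functions. Two vectors have the same pattern if $h$ has the same subdifferential at both. The pattern space $\langle U_\beta\rangle$ is the span of all vectors with the pattern of $\beta$. In terms of directional derivatives \cite[Section 3.3]{HWBK},
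\begin{equation}\label{pattern space}
\langle U_\beta\rangle=\{\phi: h'(\beta;\phi)+h'(\beta;-\phi)=0\}.
\end{equation}
We say that $h$ \textit{has the patterns of $G$} if it partitions $\R^p$ into the same patterns as $f_a$. In that case $\langle U_\beta\rangle$ consists of the vectors that are constant on each cluster of $\beta$.

Our starting point is the following formula for the estimator (\ref{estimator}), from \cite[Theorem 3.5]{HWBK}:
\begin{equation}\label{recovery formula}
\pi_\lambda(\beta)=\PP\big[W\in C\langle U_\beta\rangle+\lambda\,\partial f(\beta)\big],\qquad W\sim\mathcal N(0,\sigma^2C).
\end{equation}
Let $N_\beta$ be the orthogonal complement of $\langle U_\beta\rangle$ for the inner product $x^TCx'$. The set in (\ref{recovery formula}) is closed and convex. Its support function is $\lambda f'(\beta;\cdot)$ on $N_\beta$ and is infinite elsewhere. Hence
\begin{equation}\label{dual form}
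z\in C\langle U_\beta\rangle+\lambda\,\partial f(\beta)\iff \phi^Tz\le\lambda f'(\beta;\phi)\quad\text{for all }\phi\in N_\beta .
\end{equation}
The irrepresentability condition \cite{ZY,VPF,GSST,HWBK} therefore takes the form
\begin{equation}\label{IC}
f'(\beta;\phi)>0\qquad\text{for all }\phi\in N_\beta\setminus\{0\}.
\end{equation}
If (\ref{IC}) holds, then $\pi_\lambda(\beta)\to1$ by compactness of the unit sphere of $N_\beta$. If it fails at $\phi$, then $\pi_\lambda(\beta)\le\PP[\phi^TW\le0]=1/2$ for every $\lambda$.

\section{Concave weights and pattern recovery}

\subsection{Reduction to a single fusion}

In this section, projections are orthogonal for the inner product $x^TCx'$. The idea is that averaging over a cluster is a limit of averagings over single edges.

\begin{lemma}\label{telescoping}
Let $f$ be continuous, let $\nu$ be a seminorm, and let $P_1,\dots,P_m$ be projections onto subspaces $L_1,\dots,L_m$. Suppose that
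\begin{equation}\label{descent}
f(x)\ge f(Px)+\nu(x-Px)\qquad\text{for all }x\in\R^p
\end{equation}
holds for $P=P_1,\dots,P_m$. Then it holds for the projection $P$ onto $L_1\cap\dots\cap L_m$.
\end{lemma}

\begin{proof}
Let $x_0=x$, and obtain $x_1,x_2,\dots$ by applying $P_1,\dots,P_m$ cyclically. Summing (\ref{descent}) along this sequence and using the triangle inequality gives $f(x)\ge f(x_k)+\nu(x-x_k)$. By Halperin's theorem \cite{Halperin}, $(P_m\cdots P_1)^kx\to Px$. The claim follows by continuity.
\end{proof}

If $P$ is the projection onto $\langle U_\beta\rangle$ and $f$ is convex, then (\ref{descent}) applied to $x=\beta+t\phi$ gives
\begin{equation}\label{margin}
f'(\beta;\phi)\ge\nu(\phi)\qquad\text{for all }\phi\in N_\beta .
\end{equation}
This has the following consequence for the Generalized Lasso under any covariance.

\begin{proposition}\label{local to global}
Let $f(\beta)=\Vert A\beta\Vert_1$, and let $L_1,\dots,L_m$ be the distinct hyperplanes on which the nonzero rows of $A$ vanish. Then $f$ recovers all its patterns if and only if (\ref{IC}) holds at every $\beta$ that lies on exactly one of these hyperplanes.
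\end{proposition}

\begin{proof}
Only sufficiency needs a proof. Let $\phi_k$ be a normal of $L_k$ for the inner product $x^TCx'$. There are finitely many patterns, so for some $\delta>0$ we have $f'(\beta;\pm\phi_k)\ge\delta\Vert\phi_k\Vert_2$ for every $k$ and every $\beta$ lying on $L_k$ only. By convexity, $f(\beta+t\phi_k)\ge f(\beta)+\delta\Vert t\phi_k\Vert_2$ for such $\beta$ and all real $t$. By continuity this extends to all $\beta\in L_k$, which is (\ref{descent}) for the projection onto $L_k$. The space $\langle U_\beta\rangle$ is the intersection of the hyperplanes containing $\beta$. Lemma~\ref{telescoping} and (\ref{margin}) now give (\ref{IC}) at every $\beta$.
\end{proof}

\subsection{The edge criterion}

Let $C=\operatorname{diag}(c_1,\dots,c_p)$. For an edge $uw$ we define
\begin{equation}\label{gamma}
\gamma_{uw}=a_{uw}\Big(\frac1{c_u}+\frac1{c_w}\Big)-\sum_{j\ne u,w}\Big|\frac{a_{uj}}{c_u}-\frac{a_{wj}}{c_w}\Big|,\qquad \gamma=\min_{uw\in E}\gamma_{uw}.
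\end{equation}
We call the weights \textit{concave} if $\gamma\ge0$, and \textit{strictly concave} if $\gamma>0$. On a path with $C=\Id$, the numbers $-\gamma_{uw}$ are the second differences of $(0,a_{12},\dots,a_{p-1,p},0)$, so this agrees with the usual meaning.

For data $z\in\R^p$, consider also the denoising path
\[
b(\lambda)=\underset{b\in\R^p}{\operatorname{argmin}}\ \frac12\sum_{i=1}^pc_i(z_i-b_i)^2+\lambda f_a(b),\qquad\lambda>0 .
\]
We call $f_a$ \textit{agglomerative} if, for every $z$, an edge that is fused in $b(\lambda)$ stays fused for all larger $\lambda$.

\begin{theorem}\label{criterion}
Let $C$ be diagonal, with smallest diagonal entry $c_{\min}$.
\begin{enumerate}
\item[(i)] If $\gamma>0$, then $f_a$ recovers all its patterns, and for every $\beta^0$
\[
\pi_\lambda(\beta^0)\ge1-2p\exp\big(-c_{\min}\lambda^2\gamma^2/(8\sigma^2)\big).
\]
\item[(ii)] If $\gamma\le0$, there is a signal $\beta^0$ with one fused edge such that $\pi_\lambda(\beta^0)\le1/2$ for all $\lambda$.
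\item[(iii)] The penalty $f_a$ is agglomerative if and only if $\gamma\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an edge $uw$. The hyperplane $L=\{\beta_u=\beta_w\}$ has the normal $\phi_{uw}=e_u/c_u-e_w/c_w$, and $\Vert C\phi_{uw}\Vert_1=2$. If $\beta\in L$ and its other coordinates differ from $\beta_u$, then
\begin{equation}\label{derivative}
f_a'(\beta;\pm\phi_{uw})=a_{uw}\Big(\frac1{c_u}+\frac1{c_w}\Big)\pm\sum_{j\ne u,w}\Big(\frac{a_{uj}}{c_u}-\frac{a_{wj}}{c_w}\Big)\sgn(\beta_u-\beta_j)\ \ge\ \gamma_{uw}.
\end{equation}
Suppose that $\gamma\ge0$. By convexity and continuity, (\ref{descent}) holds for the projection onto $L$, with $\nu(x)=\frac\gamma2\Vert Cx\Vert_1$. Lemma~\ref{telescoping} and (\ref{margin}) give
\begin{equation}\label{l1 margin}
f_a'(\beta;\phi)\ge\tfrac\gamma2\Vert C\phi\Vert_1\qquad\text{for all }\beta\in\R^p,\ \phi\in N_\beta .
\end{equation}

(i) By (\ref{dual form}) and (\ref{l1 margin}), the event in (\ref{recovery formula}) contains $\{\Vert C^{-1}W\Vert_\infty\le\lambda\gamma/2\}$. The coordinates of $C^{-1}W$ are $\mathcal N(0,\sigma^2/c_i)$, so a union bound gives the claim.

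(ii) Let $\gamma_{uw}\le0$. Put $\beta^0_u=\beta^0_w=0$. Give the other coordinates distinct nonzero values, with signs chosen so that $f_a'(\beta^0;\phi_{uw})=\gamma_{uw}$ in (\ref{derivative}). Then (\ref{IC}) fails at $\beta^0$.

(iii) The vector $b=b(\lambda)$ is characterized by $C(z-b)\in\lambda\,\partial f_a(b)$. Let $\gamma\ge0$. By (\ref{dual form}) and (\ref{l1 margin}), the origin belongs to $C\langle U_b\rangle+\partial f_a(b)$. So there is $\mu\in\langle U_b\rangle$ with $C\mu\in\partial f_a(b)$. For small $t>0$ the vector $b-t\mu$ has the pattern of $b$, and
\[
C(z-b+t\mu)\in(\lambda+t)\,\partial f_a(b)=(\lambda+t)\,\partial f_a(b-t\mu).
\]
Thus $b(\lambda+t)=b-t\mu$. The set of $\lambda$ at which a given edge is fused therefore contains a right neighborhood of each of its points. It is closed because the path is continuous, so it is empty or a half-line.

Now let $\gamma_{uw}<0$. Take $\beta^0$ from (ii), any $v\in\partial f_a(\beta^0)$, and $z=M\beta^0+C^{-1}v$ with $M>0$. Then $b(1)=M\beta^0$, in which $uw$ is fused. Choose $\Lambda>1$ with $\phi_{uw}^Tv>\Lambda\gamma_{uw}$. Since $f_a$ is Lipschitz, $b(\Lambda)-M\beta^0$ is bounded uniformly in $M$. For large $M$, every edge other than $uw$ therefore has the same sign in $b(\Lambda)$ as in $\beta^0$. If $uw$ were fused in $b(\Lambda)$, this vector would have the pattern of $\beta^0$, and we would get
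\[
\phi_{uw}^Tv=\phi_{uw}^TC(z-b(\Lambda))\le\Lambda f_a'(\beta^0;\phi_{uw})=\Lambda\gamma_{uw}.
\]
This contradicts the choice of $\Lambda$, so the edge splits.
\end{proof}

\begin{remark}
The penalty in \cite{HWBK} also has a sparsity term. Adding $\sum_is_i|\beta_i|$ to $f_a$, with $s_i>0$, does not change which edge weights can succeed.

If $\gamma_{uw}\le0$, take $\beta^0$ from (ii) and consider the positive signals $M\mathbf 1\pm\beta^0$. The derivatives there in the directions $\pm\phi_{uw}$ equal $\gamma_{uw}\pm s^T\phi_{uw}$, so (\ref{IC}) fails at one of them.

If $\gamma>0$, take all $s_i$ equal to a number $s_0>d=\max_i\sum_ja_{ij}$. Write $\phi\in N_\beta$ as $\phi_0+\phi_1$, where $\phi_0$ is the restriction of $\phi$ to the zeros of $\beta$. The sparsity term contributes $s_0\Vert\phi_0\Vert_1$ to the derivative when $C=\Id$, because $\phi_1$ sums to zero on each cluster. By (\ref{l1 margin}), the whole derivative is then at least $\frac\gamma2\Vert\phi_1\Vert_1+(s_0-d)\Vert\phi_0\Vert_1$, so (\ref{IC}) holds. For general diagonal $C$ the same argument applies with $s_i=s_0c_i$ and $s_0>d/c_{\min}$.
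\end{remark}

\section{Classification}

Until Section~\ref{variances} we take $C=\Id$, so that
\[
\gamma_{uw}=2a_{uw}-\sum_{j\ne u,w}|a_{uj}-a_{wj}| .
\]
We describe a small graph by its maximal cliques. For example, $[12,234]$ is a triangle with a pendant edge. The \textit{claw} is $[12,13,14]$, the \textit{bowtie} is $[123,345]$, the \textit{net} is $[123,14,25,36]$ and the \textit{tent} is $[123,124,235,136]$. A \textit{lollipop} is a path with a triangle attached at one end. A \textit{dumbbell} consists of two disjoint triangles joined by a path. Table~\ref{six} defines fourteen further graphs.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll|ll}
&graph&concave weights&&graph\\\hline
$H_1$&$[12,23456]$&$a_{12}=2$, others $1$&$H_8$&$[12,234,3456]$\\
$H_2$&$[12,23,3456]$&$a_{23}=2$, others $1$&$H_9$&$[12,2345,56]$\\
$H_3$&$[12,234,345,56]$&all $1$&$H_{10}$&$[123,234,345,456]$\\
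$H_4$&$[123,2345,456]$&all $1$&$H_{11}$&$[12,2345,3456]$\\
$H_5$&$[123,23456]$&$3$ within $123$, others $2$&$H_{12}$&$[12,2345,456]$\\
$H_6$&$[12,23,345,456]$&$a_{23}=4$, $3$ within $345$, others $2$&$H_{13}$&$[123,2345,3456]$\\
$H_7$&$[12,23,345,56]$&$4,8,7,6$ on $12,23,35,56$, others $5$&$H_{14}$&$[12,234,345,456]$
\end{tabular}
\caption{Fourteen graphs on six vertices.}\label{six}
\end{table}

\subsection{The two lists}

\begin{theorem}[Concavifiable graphs]\label{strict classification}
Let $G$ be connected and $C=\Id$. There are weights for which $f_a$ recovers all its patterns if and only if $G$ is one of the following:
\begin{enumerate}
\item[(a)] a path or a lollipop;
\item[(b)] a complete graph from which the edges of a path of length $0$, $1$, $2$ or $3$ have been removed;
\item[(c)] one of the graphs $[12,2345]$, $[12,234,345]$, $[12,234,45]$.
\end{enumerate}
On every other connected graph, each choice of weights leaves a signal $\beta^0$ with $\pi_\lambda(\beta^0)\le1/2$ for all $\lambda$.
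\end{theorem}

\begin{theorem}[Agglomerative graphs]\label{weak classification}
Let $G$ be connected and $C=\Id$. There are weights for which $f_a$ is agglomerative if and only if $G$ is listed in Theorem~\ref{strict classification} or is one of the following:
\begin{enumerate}
\item[(d)] a cycle or a dumbbell;
\item[(e)] a complete graph from which the edges of a matching, or of a cycle of length $3$, $4$ or $5$, have been removed;
\item[(f)] the net, the tent, or one of $H_1,\dots,H_7$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{criterion}, we have to find the graphs that carry strictly concave weights and those that carry concave weights.

\subsection{Obstructions}

If $H$ is an induced subgraph of $G$ with the restricted weights, then for each edge $uw$ of $H$
\begin{equation}\label{heredity}
\gamma^G_{uw}=\gamma^H_{uw}-\sum_{j\notin H}|a_{uj}-a_{wj}| .
\end{equation}
So concavity and strict concavity pass to induced subgraphs. Call a graph \textit{tight} if, for every concave weighting, the edges with $\gamma_{uw}=0$ form a connected spanning subgraph. This includes graphs with no concave weighting at all.

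Most of our tight graphs come from one inequality. Write $e\sim e'$ if the edges $e$ and $e'$ share a vertex and their other endpoints are not adjacent. This relation defines the Gallai graph of $G$; see \cite{JLR}. Dropping the common neighbors from the sum in $\gamma_e$ gives
\begin{equation}\label{Gallai}
\gamma_e\le2a_e-\sum_{e'\sim e}a_{e'} .
\end{equation}
Concave weights thus force the Gallai graph to have spectral radius at most $2$. The connected graphs with this property are the simply laced Dynkin diagrams and their extensions \cite{Smith}, which explains why the lists are so short. The proofs use only explicit eigenvectors of the extended diagrams.

We use the word \textit{obstruction} for the claw, the cycles of length at least four, the net, the tent, the bowtie, the dumbbells, and $H_1,\dots,H_{14}$. Each of them is connected and not complete. The next two lemmas are proved in the Appendix.

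\begin{lemma}\label{tight lemma}
Every obstruction is tight. The graphs $H_8,\dots,H_{14}$ have no concave weights.
\end{lemma}

\begin{lemma}\label{free lemma}
A connected graph with no induced obstruction is listed in Theorem~\ref{strict classification}.
\end{lemma}

\subsection{Proofs of the classification}

\begin{proof}[Proof of Theorem~\ref{strict classification}]
By (\ref{heredity}) and Lemma~\ref{tight lemma}, a graph with strictly concave weights has no induced obstruction. It is then on the list by Lemma~\ref{free lemma}. It remains to construct the weights.

(a) Let the lollipop have the triangle $\{x,x',1\}$ and the tail $1,\dots,m$. Put weight $m^2/2$ on the triangle, and $a_{i,i+1}=m^2-i^2$ on the tail. Then $\gamma_{xx'}=m^2$, $\gamma_{x1}=\gamma_{x'1}=1$ and $\gamma_{i,i+1}=2$. Paths are induced subgraphs of lollipops.

(b) Let $p\ge5$, and remove the edges $12,23,34$ from the complete graph. Put $\epsilon=1/p$. Give weight $1-\epsilon$ to the edges $13$, $24$, $1j$ and $4j$ for $j\ge5$, and weight $1$ to the rest. For distinct $j,k\ge5$,
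\[
\gamma_{jk}=2,\quad\gamma_{2j}=\epsilon,\quad\gamma_{14}=2\epsilon,\quad\gamma_{13}=1-(p-2)\epsilon,\quad\gamma_{1j}=1-(p-1)\epsilon .
\]
These are positive, and the symmetry $1\leftrightarrow4$, $2\leftrightarrow3$ covers the remaining edges. Every graph in (b) is an induced subgraph of such a graph.

(c) On $[12,2345]$ take $a_{12}=7$ and all other weights $4$. On $[12,234,345]$ take $a_{12}=11$, $a_{23}=a_{24}=a_{34}=10$ and $a_{35}=a_{45}=8$. On $[12,234,45]$ take $a_{12}=a_{45}=9$, $a_{23}=a_{34}=7$ and $a_{24}=10$. In each case $\gamma=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak classification}]
Unit weights are concave exactly when, for each edge, at most two other vertices are adjacent to just one of its endpoints. This holds for cycles, the net, the tent and the graphs in (e). On a dumbbell take weight $1$ on the triangles and $2$ on the connecting path. Weights for $H_1,\dots,H_7$ are in Table~\ref{six}.

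Conversely, let $G$ have concave weights. If $G$ has no induced obstruction, Lemma~\ref{free lemma} applies. If $G$ is itself an obstruction, it is on the list by Lemma~\ref{tight lemma}; the claw and the bowtie belong to (e). So assume that some proper induced subgraph of $G$ is an obstruction.

Let $H$ be any induced obstruction and $j$ a vertex outside it. By tightness and (\ref{heredity}), $a_{uj}$ is the same for all $u\in H$. So $j$ is adjacent to all of $H$ or to none of it. We claim that the second case does not occur. Otherwise, by connectivity, some outside vertex $r$ with no neighbor in $H$ is adjacent to a vertex $j$ that is joined to all of $H$. Take nonadjacent $x,x'\in H$. Then $\{j,x,x',r\}$ induces a claw. A neighbor of $x$ in $H$ lies outside this claw and is adjacent to $x$ but not to $r$. This contradicts the all-or-none property of the claw.

Let $D$ be the complement of $G$. We have shown:
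\begin{equation}\label{union}
\text{the vertex set of every induced obstruction is a union of components of }D.
\end{equation}
Suppose that $D$ has two components containing edges. Any two edges of $D$ from different components span an induced $4$-cycle of $G$. By (\ref{union}), $D$ is then a matching together with isolated vertices, and $G$ is in (e).

Otherwise $D$ has exactly one component $D_0$ containing edges. It also has an isolated vertex $z$, because some obstruction is a proper subgraph. A triangle of $D_0$ together with $z$ induces a claw in $G$. An induced $4$-cycle of $D_0$ together with $z$ induces a bowtie. An induced $5$-cycle of $D_0$ induces a $5$-cycle. In these three cases (\ref{union}) shows that $D_0$ equals the cycle, and $G$ is in (e).

In the remaining case, note that $D_0$ has no induced pair of disjoint edges, by (\ref{union}) and its connectivity. So $D_0$ has no longer induced cycle either, and it is a tree of diameter at most three. If it is a path, $G$ is in (b). If it is neither a path nor a star, it contains an induced copy of the tree with edges $14,15,16,26$. Together with $z$ this induces $H_{13}$ in $G$, which Lemma~\ref{tight lemma} excludes.

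Finally, let $D_0$ be a star with $t\ge3$ leaves, and let $D$ have $m\ge1$ isolated vertices. Each $\gamma_e$ is a concave function of $a$, so we may average the weights over the automorphisms of $G$. Let $\alpha$, $\eta$ and $\theta$ be the weights joining an isolated vertex of $D$ to the center, to a leaf, and to another isolated vertex. Concavity gives
\[
2\alpha\ge t\eta+(m-1)|\alpha-\theta|,\qquad 2\eta\ge\alpha+(m-1)|\theta-\eta| .
\]
Hence $\eta<\alpha\le2\eta$, and adding the inequalities gives $\alpha-(t-2)\eta\ge(m-1)(\alpha-\eta)$. So $(t,m)$ is $(3,1)$, $(3,2)$ or $(4,1)$. These are the graphs $[12,2345]$, $H_5$ and $H_1$.
\end{proof}

\subsection{Unequal variances}\label{variances}

\begin{corollary}
Paths and complete graphs are the only connected graphs such that, for every diagonal $C$, some $f_a$ recovers all its patterns.
\end{corollary}

\begin{proof}
On a complete graph take $a_{ij}=c_ic_j$. On a path take $a_{i,i+1}=S_i(S_p-S_i)$, where $S_i=c_1+\dots+c_i$. In both cases (\ref{gamma}) gives $\gamma_{uw}=c_u+c_w>0$.

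Every other graph in Theorem~\ref{strict classification} has a triangle and is not complete. It therefore contains $[12,234]$ or $[123,234]$ as an induced subgraph. Strict concavity passes to induced subgraphs for any diagonal $C$, so it suffices to find variances for which these two graphs have no strictly concave weights.

On $[12,234]$ take $c_2=1$ and $c_1=c_3=c_4=3$. Strict concavity gives $a_{23}+a_{24}<\frac43a_{12}$ and $a_{12}<\frac43\min\{a_{23},a_{24}\}$. Hence $2a_{12}<\frac{16}9a_{12}$, a contradiction.

On $[123,234]$ take $(1/c_1,\dots,1/c_4)=(10,1000,100,1)$. From $\gamma_{12},\gamma_{13}>0$ we get $a_{24}<2a_{12}$ and $a_{34}<2a_{13}$. From $\gamma_{12}+\gamma_{24}>0$ we get
\[
|10a_{13}-1000a_{23}|+|1000a_{23}-a_{34}|<10a_{12}+a_{24}<12a_{12}.
\]
Thus $a_{13}<\frac32a_{12}$ and $1000a_{23}<15a_{12}$. But then $\gamma_{23}\le1100a_{23}-1000a_{12}+100a_{13}<0$.
\end{proof}

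\section{General penalties and correlated regressors}

\subsection{Penalties with the patterns of a graph}

On a graph without large cliques, the edge weights are essentially the only freedom in the choice of a polyhedral penalty. This is a special case of the description of deformed graphical zonotopes in \cite{PPP}. We include a short proof.

\begin{lemma}\label{structure}
Let $h$ be convex and linear on the closure of each pattern of a graph $H$, not necessarily connected. If $H$ has no triangle, then $h=\ell+f_a$ for a linear function $\ell$ and weights $a\ge0$ on $H$. If $H$ has no clique of size four, then $h(\beta)+h(-\beta)=f_a(\beta)$ for some weights $a\ge0$ on $H$.
\end{lemma}

\begin{proof}
Both sides of each identity are linear on every cone $\beta_{i_1}\ge\dots\ge\beta_{i_p}$. These cones are generated by vectors in $\{\pm1\}^p$, so it suffices to check the identities there. On $\{\pm1\}^p$ write $h(s)=\sum_S\hat h_S\prod_{i\in S}s_i$.

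Let $i$ and $j$ be nonadjacent. The four vectors obtained by varying $s_i$ and $s_j$ lie in the closure of one pattern, namely that of the vector with $s_i=s_j=0$. So the mixed difference of $h$ in $s_i,s_j$ vanishes, and $\hat h_S=0$ unless $S$ is a clique.

Under either hypothesis, the even part of $h$ is therefore $\hat h_\emptyset+\sum_{ij}\hat h_{ij}s_is_j$, where the sum runs over the edges. It vanishes at $s=\mathbf 1$, since $h$ is linear on constant vectors. As $1-s_is_j=|s_i-s_j|$, it equals $-\sum_{ij}\hat h_{ij}|s_i-s_j|$. Convexity makes these weights nonnegative. If there is no triangle, the odd part of $h$ is linear.
\end{proof}

\begin{corollary}
Let $C=\Id$, and let $G$ be connected with no clique of size four. Some polyhedral penalty with the patterns of $G$ recovers all of them if and only if $G$ is listed in Theorem~\ref{strict classification}.
\end{corollary}

\begin{proof}
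If $h$ satisfies (\ref{IC}) everywhere, then so does $h(\beta)+h(-\beta)$. By Lemma~\ref{structure} this function is some $f_a$, and its weights are positive by (\ref{pattern space}). Now apply Theorem~\ref{strict classification}.
\end{proof}

\subsection{An obstruction for every covariance}

Correlation can help. If $G$ is a tree with edge difference matrix $A$, and $C=A^TA+\mathbf 1\mathbf 1^T$, then $AC^{-1}A^T=\Id$. By Proposition~\ref{local to global}, every $f_a$ then recovers all its patterns. This is the idea behind the preconditioned Fused Lasso of \cite{QJ}. We now show that nothing of this kind is possible on graphs with enough parallel routes.

Let $\Theta_k$ consist of two vertices $u,w$ joined by $k$ internally disjoint paths, each with four edges. A graph $H$ is an \textit{induced minor} of $G$ if there are disjoint connected vertex sets $B_x$ in $G$, one for each vertex $x$ of $H$, such that an edge of $G$ joins $B_x$ to $B_{x'}$ exactly when $xx'$ is an edge of $H$.

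\begin{theorem}\label{any design}
Let $G$ contain $\Theta_k$ as an induced minor, with $k\ge3$, and let $C$ be any positive definite matrix. Let $f=h+g$, where $h$ is polyhedral with the patterns of $G$ and $g$ is convex and continuously differentiable. If $k=3$, assume that $g=0$. Then there is a signal $\beta^0$ such that
\[
\pi_\lambda(\beta^0)\le\frac1{\max\{2,\,k-3\}}\qquad\text{for all }\lambda>0 .
\]
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the space of vectors that are constant on each $B_x$ and arbitrary at the remaining vertices. For $b\in\mathcal M$ write $b_x$ for the value on $B_x$. Let $r$ vanish on all $B_x$ and take distinct positive values elsewhere. For small $b\in\mathcal M$, the pattern of $r+b$ is determined by the signs of $b_x-b_{x'}$ on the edges of $\Theta_k$. We apply Lemma~\ref{structure} to $h'(r;\cdot)$ on $\mathcal M$. The relevant graph is $\Theta_k$ with isolated vertices added, and it has no triangle. This gives
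\begin{equation}\label{local form}
h(r+b)=h(r)+\ell(b)+\sum_{xx'\in E(\Theta_k)}a_{xx'}|b_x-b_{x'}|\qquad\text{for small }b\in\mathcal M .
\end{equation}

Let $e$ be an edge of $\Theta_k$ of smallest weight, and let $Q$ be the path from $u$ to $w$ that contains it. Let $\mathcal L\subset\mathcal M$ be the subspace on which the other three edges of $Q$ are fused. Let $\mathcal L_0$ be the hyperplane of $\mathcal L$ on which $e$ is fused as well. Choose $\phi\in\mathcal L$ with $\phi^TC\mathcal L_0=\{0\}$ and $\phi_u-\phi_w=1$.

Consider one of the other $k-1$ paths. Let $a_1,\dots,a_4$ be its weights and $\delta_1,\dots,\delta_4$ the successive decrements of $\phi$ along it. Since $\sum_i\delta_i=1$, we have $\sum_ia_i|\delta_i|\ge a_e$. Choose signs $s_i\in\{\pm1\}$ with $s_i\delta_i=|\delta_i|$. If all four are equal, reverse the one for which $a_i|\delta_i|$ is smallest. In either case
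\[
\sum_{i=1}^4a_is_i\delta_i\ge\frac12\sum_{i=1}^4a_i|\delta_i|\ge\frac{a_e}2 .
\]
The signs are not all equal, so they are the signs of four numbers with sum zero. Hence there is a small $b\in\mathcal M$ that vanishes on $Q$ and has the chosen signs along each of the other paths. Let $T$ be the sum of the $k-1$ quantities $\sum_ia_is_i\delta_i$. Then $T\ge\kappa a_e$ with $\kappa=(k-1)/2$.

Both signals $\beta^\pm=r\pm b$ have the pattern space $\mathcal L_0$, so $\phi\in N_{\beta^\pm}$. By (\ref{local form}), the set $\phi^T\partial h(\beta^\pm)$ is an interval with center $\ell(\phi)\pm T$ and radius $a_e$. Since $\phi\notin\mathcal L_0$, (\ref{pattern space}) gives $a_e>0$. Choose the sign for which
\[
|\ell(\phi)+\phi^T\nabla g(0)\pm T|\ge\kappa a_e ,
\]
and put $\beta^0=t\beta^\pm$ with $t>0$. Scaling does not change $\partial h$. So $J=\phi^T\partial f(\beta^0)$ is an interval of radius $a_e$ whose center has modulus at least $\kappa'a_e$. Here $\kappa'=\kappa$ if $g=0$. In general, $\kappa'$ is arbitrarily close to $\kappa$ when $t$ is small.

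By (\ref{recovery formula}), $\pi_\lambda(\beta^0)\le\PP[\phi^TW\in\lambda J]$. Our hypotheses allow $\kappa'\ge1$. Then $J$ lies on one side of zero, and the probability is at most $1/2$.

For $k\ge4$ we can take $\kappa'>1$. Let $\tau$ be the standard deviation of $\phi^TW$, and put $x=\lambda a_e/\tau$. Bounding the Gaussian density on $\lambda J$ gives
\[
\pi_\lambda(\beta^0)\le\frac{2x}{\sqrt{2\pi}}\exp\Big(-\frac{(\kappa'-1)^2x^2}2\Big)\le\frac2{(\kappa'-1)\sqrt{2\pi\mathrm e}} .
\]
Since $\kappa-1=(k-3)/2$ and $\sqrt{2\pi\mathrm e}>4$, this is at most $1/(k-3)$ for $\kappa'$ close to $\kappa$.
\end{proof}

\begin{corollary}\label{grid}
Let $C$ be any positive definite matrix, and let $h$ be a polyhedral penalty with the patterns of $G$.
\begin{enumerate}
\item[(i)] If $G$ is the $N\times N$ grid with $N\ge5$, then $h$ does not recover all its patterns. As $N\to\infty$, uniformly in $C$ and $h$,
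\[
\min_{\beta^0}\,\sup_{\lambda>0}\,\pi_\lambda(\beta^0)\le\frac{8+o(1)}{N^2}.
\]
\item[(ii)] If $h$ recovers all its patterns, then the treewidth of $G$ is bounded by a function of its maximum degree.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Take rows $1$ and $5$ as $B_u$ and $B_w$, and join them through columns $1,3,5$. This exhibits $\Theta_3$ as an induced minor.

For the bound, let $B_u$ be the first column together with rows $1,9,17,\dots$, restricted to the columns up to $N-2$. Let $B_w$ be the last column together with rows $5,13,\dots$, restricted to the columns from $3$ on. Between two consecutive rows of this kind, each odd column in $[3,N-2]$ supplies a path. This exhibits $\Theta_k$ with $k=\lfloor(N-1)/4\rfloor\lfloor(N-3)/2\rfloor$.

(ii) Korhonen \cite{Korhonen} proved that, for all $N$ and $\Delta$, a graph with maximum degree at most $\Delta$ and sufficiently large treewidth contains the $N\times N$ grid as an induced minor. With $N=5$, such a graph contains $\Theta_3$ as an induced minor.
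\end{proof}

\section{Discussion}

Concavification has a simple meaning on every graph, but few graphs allow it. For $C=\Id$ and $p\ge6$, a connected graph that allows it is within one edge of a path or within three edges of a complete graph. The complete graph gives the clustered Lasso penalty \cite{She}, a close relative of SLOPE. In this sense the two clustering methods compared in \cite{HWBK} sit at the only two places where a graph penalty can recover all of its own patterns.

On images, Corollary~\ref{grid} shows that no choice of fixed weights succeeds, whatever the covariance. Data-dependent weights and the two-step procedures of \cite{GSST,HWBK} lie outside this result, and it gives a reason to use them.

Our statements concern all patterns at once, so particular signals may well be recovered on graphs outside the lists. Two classification problems are not settled here. One is to list the graphs that can be concavified for \textit{some} covariance; Theorem~\ref{any design} gives only a necessary condition. The other is to treat general polyhedral penalties on graphs that contain cliques of size four.

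\appendix
\section{Appendix}

\subsection{The obstructions are tight}

\begin{proof}[Proof of Lemma~\ref{tight lemma}]
Let the weights be concave. Suppose that $S$ is a set of edges which is connected under $\sim$ and covers all vertices. Suppose also that there are multipliers $m_e>0$ on $S$ with
\begin{equation}\label{eigen}
2m_e=\sum_{e'\in S,\ e'\sim e}m_{e'}\qquad(e\in S).
\end{equation}
Multiplying (\ref{Gallai}) by $m_e$ and summing gives $\sum_{e\in S}m_e\gamma_e\le0$. So $\gamma_e=0$ on $S$, and the graph is tight.

Equality has two further consequences. First, the weights on $S$ also solve (\ref{eigen}), so they are proportional to $m$ by the Perron--Frobenius theorem. Second, the terms dropped in (\ref{Gallai}) vanish:
\begin{equation}\label{forced}
a_{uj}=a_{wj}\qquad\text{whenever }uw\in S\text{ and }j\text{ is adjacent to both }u\text{ and }w.
\end{equation}

For the claw, the cycles, the net and the tent, take $m=1$ on all edges. For the bowtie, take $m=1$ on the four edges at the center. For a dumbbell, take $m=2$ on the connecting path and $m=1$ on the four triangle edges that touch it. Table~\ref{multipliers} gives multipliers for nine more graphs. For $H_8,\dots,H_{12}$, the equality in its last column follows from (\ref{forced}) and contradicts proportionality to $m$. These five graphs therefore have no concave weights.

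\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
&edges of $S$ (multiplier)&diagram&from (\ref{forced})\\\hline
$H_1$&$12\ (2)$;\ \ $23,24,25,26\ (1)$&$\tilde D_4$&\\
$H_2$&$23\ (2)$;\ \ $12,34,35,36\ (1)$&$\tilde D_4$&\\
$H_3$&$12,23,35,56,45,24\ (1)$&$\tilde A_5$&\\
$H_4$&$12,24,46,34,13,35,56,25\ (1)$&$\tilde A_7$&\\
$H_8$&$12,23,24\ (2)$;\ \ $35,36,45,46\ (1)$&$\tilde D_6$&$a_{24}=a_{34}=a_{45}$\\
$H_9$&$12,25,56\ (2)$;\ \ $23,24,35,45\ (1)$&$\tilde D_6$&$a_{25}=a_{35}$\\
$H_{10}$&$24,46,34,13,35\ (2)$;\ \ $12,45,23,56\ (1)$&$\tilde D_8$&$a_{13}=a_{23}$\\
$H_{11}$&$12\ (3)$;\ \ $23,24,25\ (2)$;\ \ $36,46,56\ (1)$&$\tilde E_6$&$a_{24}=a_{34}=a_{46}$\\
$H_{12}$&$12\ (4)$;\ \ $24,25\ (3)$;\ \ $23,46,56\ (2)$;\ \ $34,35\ (1)$&$\tilde E_7$&$a_{24}=a_{34}$
\end{tabular}
\caption{Solutions of (\ref{eigen}).}\label{multipliers}
\end{table}

For the remaining five graphs we also need the terms from common neighbors. We use $|x|\ge\theta x$ for $|\theta|\le1$. We may assume that the weights are invariant under automorphisms. Indeed, $\gamma_e$ is a concave function of $a$. So averaging preserves concavity, and if $\gamma_e=0$ after averaging, then it was zero on the whole orbit of $e$ before.

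For $H_5=[123,23456]$,
\[
\gamma_{12}\le2a_{12}-3a_{24}-(a_{12}-a_{23}),\qquad\gamma_{24}\le2a_{24}-a_{12}-(a_{23}-a_{24}),
\]
so $\gamma_{12}+\gamma_{24}\le0$.

For $H_6=[12,23,345,456]$,
\begin{align*}
\gamma_{12}&=2a_{12}-a_{23},&\gamma_{34}&\le2a_{34}-a_{23}-a_{46}-\tfrac13(a_{34}-a_{45}),\\
\gamma_{23}&=2a_{23}-a_{12}-2a_{34},&\gamma_{46}&\le2a_{46}-a_{34}-(a_{45}-a_{46}),
\end{align*}
so $\gamma_{12}+2\gamma_{23}+3\gamma_{34}+\gamma_{46}\le0$.

For $H_7=[12,23,345,56]$,
\begin{align*}
\gamma_{12}&=2a_{12}-a_{23},&\gamma_{34}&\le2a_{34}-a_{23}-(a_{35}-a_{45}),\\
\gamma_{23}&=2a_{23}-a_{12}-a_{34}-a_{35},&\gamma_{35}&\le2a_{35}-a_{23}-a_{56},\\
\gamma_{56}&=2a_{56}-a_{35}-a_{45},
\end{align*}
so $\gamma_{12}+2\gamma_{23}+\gamma_{34}+2\gamma_{35}+\gamma_{56}\le0$. In these three cases the orbits of the edges used form a connected spanning subgraph, so the graph is tight.

For $H_{13}=[123,2345,3456]$,
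\begin{align*}
\gamma_{12}&\le2a_{12}-2a_{24}-(a_{13}-a_{23}),\\
\gamma_{13}&\le2a_{13}-2a_{34}-a_{36}-(a_{12}-a_{23}),\\
\gamma_{34}&\le2a_{34}-a_{13}-(a_{23}-a_{24})-|a_{36}-a_{46}|,\\
\gamma_{36}&=2a_{36}-a_{13}-a_{23}-2|a_{34}-a_{46}| .
\end{align*}
With multipliers $1,2,2,1$, the right-hand sides sum to $-2|a_{36}-a_{46}|-2|a_{34}-a_{46}|$. Hence each of them vanishes, and $a_{34}=a_{46}=a_{36}$. Subtracting the fourth from the third gives $a_{24}=0$, a contradiction.

For $H_{14}=[12,234,345,456]$,
\begin{align*}
\gamma_{12}&=2a_{12}-a_{23}-a_{24},&\gamma_{35}&\le2a_{35}-a_{23}-a_{56},\\
\gamma_{23}&\le2a_{23}-a_{12}-a_{35},&\gamma_{45}&\le2a_{45}-a_{24},\\
\gamma_{24}&\le2a_{24}-a_{12}-a_{45}-a_{46}-\tfrac12(a_{23}-a_{34}),&\gamma_{46}&\le2a_{46}-a_{24}-a_{34}.
\end{align*}
So $2(\gamma_{12}+\gamma_{23}+\gamma_{24})+\gamma_{35}+\gamma_{45}+\gamma_{46}\le-a_{56}<0$, again a contradiction.
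\end{proof}

\subsection{Graphs without obstructions}

\begin{proof}[Proof of Lemma~\ref{free lemma}]
We use the characterization of proper interval graphs \cite{Wegner,Roberts,LO}. It states that a graph with no induced claw, net, tent or cycle of length at least four can be numbered so that, whenever $ik$ is an edge with $i<k$, the vertices $i,\dots,k$ form a clique. The maximal cliques are then intervals. Induced subgraphs inherit such an order, and the graph is connected exactly when consecutive vertices are adjacent. We enumerate the possibilities up to reversal of the order.

For $p\le4$ we obtain paths, complete graphs, $[12,234]$ and $[123,234]$, all of which are listed. For $p=5$ we obtain the path, the lollipop, the bowtie, the three graphs in (c), and the four graphs $[12345]$, $[1234,2345]$, $[123,2345]$, $[123,234,345]$ of (b). Only the bowtie is not listed, and it is an obstruction.

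For $p=6$, a graph with $q+1$ maximal cliques is specified by the left ends $l_1<\dots<l_q$ of all cliques but the first, and the right ends $r_1<\dots<r_q$ of all but the last. These lie in $\{2,3,4,5\}$ and satisfy $l_i\le r_i$. There are $1,10,20,10,1$ choices for $q=0,\dots,4$. Up to reversal they give the $26$ graphs of Table~\ref{enumeration}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
$q$&listed&containing a bowtie&obstructions\\\hline
$0$&$[123456]$&&\\
$1$&$[12345,23456]$, $[1234,23456]$&$[1234,3456]$, $[123,3456]$&$H_1,H_5$\\
$2$&$[1234,2345,3456]$&$[12,234,456]$, $[123,234,456]$,&dumbbell, $H_2,H_4,H_8$,\\
&&$[123,234,3456]$&$H_9,H_{11},H_{12},H_{13}$\\
$3$&lollipop&&$H_3,H_6,H_7,H_{10},H_{14}$\\
$4$&path&&
\end{tabular}
\caption{The connected proper interval graphs on six vertices.}\label{enumeration}
\end{table}

Only six graphs survive. We call the path and the lollipop \textit{sparse}, and the other four \textit{dense}. A sparse graph has at most six edges. In a dense graph, $14$, $25$ and $36$ are edges, and any five vertices span at least seven edges.

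Now let $p\ge7$. Each window of six consecutive vertices is sparse or dense. Neighboring windows share five vertices, so all windows are of the same kind.

If all are sparse, there is no clique of size four, and a triangle can only lie at an end of a window. So the only possible triangles are $\{1,2,3\}$ and $\{p-2,p-1,p\}$. They cannot both occur, since $G$ is not a dumbbell. Thus $G$ is a path or a lollipop.

If the first window is dense, we show by induction on $p\ge6$ that $\{1,p-2\}$, $\{2,p-1\}$ and $\{3,p\}$ are edges. This holds for $p=6$. For $p\ge7$, delete vertex $4$. The remaining graph is connected because $35$ is an edge. Its first window shares five vertices with the first window of $G$, so it is dense. Its first three and last three vertices are those of $G$, and the induction hypothesis gives the three edges.

Consequently, the only possible non-edges are $\{1,p-1\}$, $\{1,p\}$ and $\{2,p\}$. If $G$ is not complete, then $\{1,p\}$ is among the non-edges. They therefore form a path of length at most three, and $G$ is in (b).
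\end{proof}

\end{document}
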